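# Distance Labels for Regular Paths in Skew-Symmetric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path in a skew-symmetric graph is regular if no two of its arcs are symmetric. Regular paths cannot always be concatenated, so regular distances violate the triangle inequality. We show that they can nevertheless be recovered from short labels attached to the nodes. If the graph becomes planar, or of bounded genus, when symmetric nodes are identified, and the lengths are integers in [0, C], then labels of size polynomial in 1/ε and log(nC) determine all regular distances within a factor 1 + ε. If the identified graph excludes a fixed minor and no regular cycle is negative, then labels of O(√n log n) words determine them exactly. The labels are computed in polynomial time. We give applications to perfect matchings and to shortest odd and even paths.

## 1. Introduction

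Let G = (V, E) be a *skew-symmetric* digraph with n nodes. Thus V is partitioned into *pairs* {x, x′}, and each arc e = (x, y) has a mate e′ = (y′, x′) different from e. There are no parallel arcs, except that an arc (x, x′) is parallel to its mate. Mates have the same length, ℓ(e) = ℓ(e′). Paths do not repeat nodes. The mates of the arcs of a path form its *mirror*.

A path or cycle is *regular* (an *r-path* or *r-cycle*) if it never uses both an arc and its mate. It is *node-regular* if it never uses both nodes of a pair. The lengths are *r-conservative* if no r-cycle is negative. The *r-distance* d(s, t) is the least length of an r-path from s to t, or ∞ if there is none. The *quotient* of G is the undirected graph on the pairs in which two pairs are adjacent when an arc joins them. Two paths *meet* if they visit a common pair.

Goldberg and Karzanov [9] showed that one r-distance can be computed almost as fast as an ordinary distance. We ask whether all r-distances can be *stored* almost as compactly as ordinary ones. Specifically, we want to give each node a short label so that d(s, t) can be found from the labels of s and t alone.

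The standard schemes [3, 7, 15] store distances to a few hubs x and return the least sum d(s, x) + d(x, t). For r-paths this fails even to decide reachability. Take the arcs (s, b), (t′, b), (b, c), (c, x), (c, x′) and their mates. There are r-paths from s to x and from x to t, but every path from s to t uses both (b, c) and its mate.

We prove the following two theorems. A *word* holds a node name or a number. For integer lengths of absolute value at most C, where C ≥ 1, it has O(log(nC)) bits.

**Theorem 1.1.** *Suppose that the quotient of G embeds in a surface of Euler genus g, that the lengths are integers in [0, C], and that 0 < ε ≤ 1. There are labels of*

O((g + 1) ε⁻² log³ n log(nC))

*words such that the labels of s and t determine a number between d(s, t) and (1 + ε)d(s, t). To decide whether an r-path from s to t exists, labels of O((g + 1) log³ n) bits suffice.*

**Theorem 1.2.** *Suppose that the lengths are real and r-conservative. All r-distances are determined exactly by labels of O(k log² n) words if the quotient has treewidth at most k, where k ≥ 1, and by labels of O(√n log n) words if it excludes a fixed minor.*

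Both theorems also hold for node-regular paths. In that case Theorem 1.2 requires only that no node-regular cycle be negative. A query takes time linear in the size of the two labels. For fixed g, k, or excluded minor, the labels can be constructed in time polynomial in the input size and 1/ε. In particular, for fixed g and ε and polynomially bounded C, Theorem 1.1 gives an oracle of nearly linear size with polylogarithmic query time.

For ordinary planar digraphs, Thorup [15] obtained labels of O(ε⁻¹ log n log(nC)) words for approximate distances and O(log² n) bits for reachability. Our bounds exceed these by factors ε⁻¹ log² n and log n. The second bound of Theorem 1.2 is optimal up to logarithmic factors, since ordinary distances in weighted planar graphs need Ω(√n) bits [7].

We know of no earlier labeling scheme for r-distances, or for the special cases in Section 5. Distances from a single source are described by nested families of blossoms [4, 6, 9]. For all pairs, the existence of alternating paths can be read from the inverse of a random Tutte matrix [14]. In planar graphs this matrix can be handled by nested dissection [13], but that method works with separators of about √n vertices.

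Our proofs have two main new steps. Section 2 repairs the hub formula by a correction that is read from a tree. The corrected estimate is accurate when the hub lies on a shortest path, and also when it is joined to such a path by sufficiently cheap edges. Section 3 uses this second property to replace a short r-path by few hubs per node, without having to reroute a path through them.

Section 4 combines these steps with a decomposition of the surface. Its outline, with scales, layers, path separators and portals, is Thorup's [15]. Section 5 gives the applications.

## 2. R-Distances through a Node

**2.1. Reduction to Node-Regular Paths.** Form a graph Ĝ with two nodes x¹, x² for each node x of G, and one node for each arc of G. For e = (x, y) and i = 1, 2, include the arcs (xⁱ, e) and (e, yⁱ), each of length ℓ(e)/2. The symmetry sends xⁱ to (x′)ⁱ and e to e′. This graph has O(n²) nodes.

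Let ι : V → {1, 2} satisfy ι(x) ≠ ι(x′) for all x. Using copy ι(x) of each node x turns an r-path of G into a node-regular path of Ĝ with the same length. We call this path a *lift*.

**Lemma 2.1.** *Let ℓ be r-conservative.*

(i) *Ĝ has no negative node-regular cycle.*

(ii) *For s ≠ t, every r-path from s to t has a lift from s¹ to t², and no node-regular path from s¹ to t² is shorter than d(s, t).*

(iii) *Every r-path Q has two lifts such that, if an r-path P meets Q, then each lift of P meets one of them.*

*Proof.* A node-regular path or cycle of Ĝ projects to a walk in G whose arcs are distinct and include no two mates. A closed walk of this kind decomposes into r-cycles. An open one decomposes into an r-path and r-cycles. This proves (i) and the second part of (ii). For the first part, choose ι with ι(s) = 1 and ι(t) = 2. For (iii), use any ι and 3 − ι. ∎

It is therefore enough to study node-regular paths. In the rest of this section and in Section 3, *path* means node-regular path, and we assume that no node-regular cycle is negative. We discard arcs with both ends in one pair, since no path uses them.

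**2.2. The Exchange Rule.** Let H be the following undirected graph on V. It has an edge xy′ of length ℓ(x, y) for each two mates (x, y), (y′, x′), and an edge xx′ of length zero for each pair. The latter edges form a perfect matching M.

A path (x₁, …, xₘ) of G corresponds to the M-alternating path x₁′, x₁, x₂′, x₂, …, xₘ′, xₘ of H. Node-regular cycles correspond to alternating cycles. Hence every perfect matching of H has nonnegative length.

Let D(u, v) be the least length of a path from u′ to v. Then D(u, v) = D(v, u) and D(u, u) = ∞. For u ≠ v, taking the symmetric difference with M shows that D(u, v) is the least length of a perfect matching of H − u − v.

Apart from trivial cases recognized from the node names, a query (s, t) asks for D(u, v) with u ≠ v. Here (u, v) = (s′, t) for node-regular paths in G, and (u, v) = ((s¹)′, t²) in Ĝ for r-paths.

The next lemma takes the place of the triangle inequality. Its proof is the usual exchange argument for matchings, which underlies the valuated Δ-matroids of [5].

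**Lemma 2.2.** *Let u ≠ v, and let xy be an edge of H. If*

D(u, x) + ℓ(xy) + D(v, y) < D(u, v),  (1)

*then D(u, x) + D(v, y) = D(u, y) + D(v, x).*

*Proof.* The left side of (1) is finite, so x ≠ u and y ≠ v. Perfect matchings of H are nonnegative, so D(x, y) + ℓ(xy) ≥ 0. Thus (1) also excludes y = u and x = v, and the four vertices are distinct.

Take shortest perfect matchings N₁ of H − u − x and N₂ of H − v − y. Their symmetric difference has a path component with one end at x and the other at u, v or y. Exchange the edges of N₁ and N₂ along this component. The total length does not change.

If the other end is u, one new matching is perfect and the other misses u, v, x, y. If it is v, one misses u, v and the other misses x, y. In both cases, adding xy to the second matching leaves us with a perfect matching of H and a perfect matching of H − u − v. Their total length is the left side of (1) and is at least D(u, v), a contradiction.

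So the other end is y, and D(u, y) + D(v, x) ≤ D(u, x) + D(v, y). Consequently (1) also holds with x and y interchanged, which gives the reverse inequality. ∎

**2.3. Hubs.** Fix a node a, called the *hub*, and let U = {u : D(u, a) < ∞}. For distinct u, v ∈ U put

γ(u, v) = D(u, v) − D(u, a) − D(v, a).

Let γ\*(u, v) be the maximum of minᵢ γ(wᵢ₋₁, wᵢ) over all sequences u = w₀, w₁, …, wᵣ = v of distinct elements of U. Both γ and γ\* may take the value ∞. (The same closure is used in Gromov's approximation of metrics by trees [10].)

For arbitrary distinct nodes u, v, put

S₁ = D(u, a) + D(v, a′),  S₂ = D(u, a′) + D(v, a).

The *estimate* at a is defined by

- Eₐ(u, v) = D(u, a) + D(v, a) + γ\*(u, v) if S₁ = S₂ < ∞;
- Eₐ(u, v) = min{S₁, S₂} otherwise.

Given u, v and a real number L, call an edge xy of H *L-light* if

ℓ(xy) + min{D(u, x) + D(v, y), D(u, y) + D(v, x)} ≤ L.

**Theorem 2.3.** *Let u ≠ v.*

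(i) *Eₐ(u, v) ≥ D(u, v).*

(ii) *If aa′ is L-light and a is connected to u in H by L-light edges, then Eₐ(u, v) ≤ L.*

*Proof.* If S₁ ≠ S₂, then (i) is Lemma 2.2 for the edge aa′, and (ii) holds because this edge is light. If S₁ = S₂ = ∞, there is nothing to prove. So let S₁ = S₂ < ∞. Then (i) follows from γ\* ≥ γ.

For (ii), put θ = L − D(u, a) − D(v, a), and suppose that γ\*(u, v) > θ. For w ∈ U define p_w(x) = D(w, x) − D(w, a). Let X_w be the set of vertices connected to a by edges xy with

p_w(x) + ℓ(xy) + p_w(y) ≤ θ.  (2)

Note that p_w is finite on X_w.

We claim that γ(w, z) > θ implies that X_w = X_z and that p_w = p_z on this set. Both functions vanish at a. Suppose that x ∈ X_w ∩ X_z, that p_w(x) = p_z(x), and that xy satisfies (2). Then

p_z(x) + ℓ(xy) + p_w(y) ≤ θ < γ(w, z),

that is, D(z, x) + ℓ(xy) + D(w, y) < D(z, w). By Lemma 2.2,

p_z(x) + p_w(y) = p_z(y) + p_w(x).

Hence p_z(y) = p_w(y), and y ∈ X_z. By induction outward from a, we get X_w ⊆ X_z with agreement on X_w. Interchanging w and z proves the claim.

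Apply the claim along a sequence attaining γ\*(u, v). It follows that X_u and X_v are the same set X, and that p_u = p_v on X.

Now let xy be L-light with x ∈ X. One of

p_u(x) + ℓ(xy) + p_v(y),  p_v(x) + ℓ(xy) + p_u(y)

is at most θ. Since p_u(x) = p_v(x), the edge satisfies (2) for w = v or for w = u. So y ∈ X.

Thus no L-light edge leaves X, and the hypothesis gives u ∈ X. This is impossible, because p_u(u) = ∞. ∎

The sets X_w play the part of the fragments in the dual solutions of [9]. The description of blossoms as components of a threshold graph such as (2) is due to Cygan, Gabow and Sankowski [4]. The point of the claim is that two sources which are far apart see the same blossom around a.

**Corollary 2.4.** *Let P be a path from u′ to v. Every edge of the corresponding alternating path from u to v is ℓ(P)-light. In particular, if P is shortest and contains a or a′, then Eₐ(u, v) = D(u, v).*

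*Proof.* If x is a node of P, the parts of P before and after x give D(u, x) + D(v, x′) ≤ ℓ(P). If (x, y) is an arc of P, we get D(u, x) + ℓ(x, y) + D(v, y′) ≤ ℓ(P) in the same way. Now apply Theorem 2.3. ∎

**2.4. Data Structures.** We store γ\* by a standard method for bottleneck values; compare [11].

**Lemma 2.5.** *For each hub a, every node can be given a record of O(log n) words such that Eₐ(u, v) is computed from the records of u and v in O(log n) time. If all lengths are zero, records of O(log n) bits suffice.*

*Proof.* The record of u contains a, D(u, a) and D(u, a′). Let T be a maximum spanning tree of the complete graph on U with weights γ. Then γ\*(u, v) is the least weight on the u–v path of T.

Decompose T recursively by deleting centroids. A vertex u ∈ U belongs to O(log n) of the resulting subtrees. For each of them, record the centroid and the least weight on the path from u to the centroid (∞ for an empty path). The last centroid common to u and v lies on the u–v path. Hence γ\*(u, v) is the smaller of the two values recorded for it.

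If all lengths are zero, γ takes only the values 0 and ∞. In place of the centroids, record the component of u in the graph formed by the edges with γ = ∞. ∎

All our labels have the same form. Each node receives a set of hubs and stores its records for them, sorted by hub. The answer to a query is the minimum of Eₐ(u, v) over the common hubs, or ∞ if there are none. By Theorem 2.3(i), this answer is never too small.

The label of an original node x consists of two such lists, one for each of its roles in a query. They are the lists of x′ and x for node-regular paths, and of (x¹)′ and x² for r-paths. The matrix D, and hence all records, can be computed in polynomial time by weighted matching.

**2.5. Exact Labels.** We can now use the separator scheme of [7].

*Proof of Theorem 1.2.* Start with the components of the quotient. From each current vertex set W, delete a separator S(W) that leaves components with at most 2|W|/3 vertices, and recurse on these components. We may take |S(W)| ≤ k + 1 if the treewidth is at most k, and |S(W)| = O(√|W|) if a fixed minor is excluded [2].

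Fix a representative node in each pair. For every W containing the pair of x, give x the representatives of S(W) as hubs. For r-paths, use both copies of these representatives in Ĝ. The number of hubs per node is O(k log n) or O(√n), respectively.

Let P be a shortest path of the required kind from s to t, and let W be the smallest set in the recursion containing all its pairs. Then P visits S(W). By Lemma 2.1 and Corollary 2.4, a common hub gives the exact distance. Lemma 2.5 gives the size bounds. ∎

## 3. R-Distances through a Path

In this section the lengths are nonnegative. Fix 0 < δ ≤ Δ and a path Q = (x₁, …, xₘ) of length at most δ. No assumption is made on the quotient.

**Theorem 3.1.** *Each node can be given O((Δ/δ) log n) hubs on Q with the following property. If a path P from u′ to v meets Q and ℓ(P) ≤ Δ, then u and v have a common hub a with Eₐ(u, v) ≤ ℓ(P) + 5δ.*

In an ordinary digraph, the distance from a source can grow by at most δ as one moves along Q. This fails here, because a shortest path to xᵢ may have used the mirror of a later part of Q. We first show that a weaker monotonicity survives.

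**3.1. Forward and Backward Positions.** For a node u and a *position* i ∈ {1, …, m}, put

f_u(i) = D(u, xᵢ),  r_u(i) = D(u, xᵢ′),  c_u(i) = min{f_u(i), r_u(i)},

F_u(i) = max{f_u(j) : j ≥ i},  R_u(i) = max{r_u(h) : h ≤ i}.

**Lemma 3.2.** *min{F_u(i), R_u(i)} ≤ c_u(i) + δ.*

*Proof.* We may assume that c_u(i) is finite. Choose h ≤ i ≤ j with r_u(h) = R_u(i) and f_u(j) = F_u(i). Follow a path of length c_u(i) from u′ to the pair of xᵢ until it first visits a pair of (x_h, …, x_j). If the node reached is on Q, continue along Q to x_j. Otherwise continue along the mirror of Q to x_h′. The result is node-regular and has length at most c_u(i) + δ. ∎

Call i *forward* for u if F_u(i) ≤ R_u(i), and *backward* otherwise. The function F_u is nonincreasing and R_u is nondecreasing. Together with Lemma 3.2, this gives three properties.

(Z1) All backward positions precede all forward positions.

(Z2) If i is forward, then F_u(i) ≤ c_u(i) + δ.

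(Z3) If i is backward, then R_u(i) ≤ c_u(i) + δ.

We use nothing else about this classification. Replacing Q by its mirror, and interchanging f with r and forward with backward, preserves these properties.

**3.2. Portals.** A *level* is a multiple of δ in [0, Δ + 2δ]. For each level λ, the following positions, when they exist, are *portals* of u.

(P1) The least forward position p with F_u(p) ≤ λ.

(P2) The greatest backward position q with R_u(q) ≤ λ.

(P3) The greatest forward position q such that r_u(j) ≤ λ for all forward j ≤ q.

(P4) The least backward position p such that f_u(j) ≤ λ for all backward j ≥ p.

Each node has O(Δ/δ) portals. The symmetry above interchanges (P1) with (P2), and (P3) with (P4).

**Lemma 3.3.** *Let P be a path from u′ to v that meets Q, with ℓ(P) ≤ Δ. Possibly after interchanging u and v and replacing P by its mirror, there are positions p ≤ i ≤ q and levels α, β such that:*

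(i) *p is a portal of u, q is a portal of v, and P visits the pair of xᵢ;*

(ii) *f_u(j) ≤ α and r_v(j) ≤ β for p ≤ j ≤ q;*

(iii) *α + β ≤ ℓ(P) + 4δ.*

*Proof.* Call a position *visited* if P visits its pair. At a visited position i we have c_u(i) + c_v(i) ≤ ℓ(P).

*Case 1. Some visited position i is forward for one of u, v and backward for the other.* We may assume that it is forward for u. Let α and β be the least levels that are at least c_u(i) + δ and c_v(i) + δ, respectively. Then (iii) holds.

By (Z2), rule (P1) at level α gives a portal p ≤ i of u. By (Z3), rule (P2) at level β gives a portal q ≥ i of v. The inequalities F_u(p) ≤ α and R_v(q) ≤ β give (ii).

*Case 2. Each visited position has the same type for u and for v.* By symmetry, assume that some visited position is forward, and let i be the least such position. Let z be the least position that is forward for at least one of u, v. By (Z1) and the case assumption, no position in [z, i) is visited.

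Interchanging u and v if necessary, assume that P contains xᵢ. Let ℓ₁ and ℓ₂ be the lengths of the parts of P before and after xᵢ. Let α and β be the least levels that are at least ℓ₁ + δ and ℓ₂ + δ, respectively. Again (iii) holds.

By (Z2), F_u(i) ≤ α. So (P1) gives a portal p of u with z ≤ p ≤ i, and f_u(j) ≤ α for all j ≥ p.

The mirror of the second part of P goes from v′ to xᵢ′. Since no position in [z, i) is visited, this path can be continued along the mirror of Q. Therefore

r_v(j) ≤ β for z ≤ j ≤ i.

In particular, this holds for every j ≤ i that is forward for v. So (P3) at level β gives a portal q ≥ i of v, and r_v(j) ≤ β also for i ≤ j ≤ q. This proves (ii). ∎

**3.3. Choosing the Hubs.**

*Proof of Theorem 3.1.* For each portal p of u and each integer h with 1 ≤ 2ʰ ≤ m, round p up and down to multiples of 2ʰ. For each resulting j in [1, m], give u the hub x_j. This makes O((Δ/δ) log n) hubs.

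Take p, i, q, α, β from Lemma 3.3, and put L = ℓ(P) + 5δ. By parts (ii) and (iii) of that lemma, and because ℓ(Q) ≤ δ, all edges of the path

x_p′, x_p, x_{p+1}′, x_{p+1}, …, x_q′, x_q

in H are L-light. This path contains xᵢ, which is connected to u by L-light edges, by Corollary 2.4. Theorem 2.3(ii) now gives Eₐ(u, v) ≤ L for every a = x_j with p ≤ j ≤ q.

Let h be the largest integer such that [p, q] contains a multiple j of 2ʰ. This multiple is unique, since one of two consecutive multiples would be divisible by 2ʰ⁺¹. Thus j is obtained both by rounding p up and by rounding q down. Hence x_j is a common hub of u and v. ∎

## 4. Graphs on Surfaces

We return to the original graph G, with nonnegative lengths. In this section *path* may be read throughout as r-path, or throughout as node-regular path. Both classes are closed under taking subpaths and mirrors.

**4.1. Separators.** The classical separators for embedded graphs consist of root paths of a spanning tree [8, 12]. Short r-paths from a root need not form a tree, so we need a version for arbitrary walks.

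**Lemma 4.1.** *Let Γ be a connected graph embedded in a closed surface of Euler genus g, let ρ be a vertex, and let W be a set of vertices. For each vertex x, let T_x be a walk from ρ to x. One can delete the vertices of at most 2g + 3 of these walks so that each remaining component contains at most |W|/2 vertices of W.*

*Proof.* Take a triangulation of the surface whose graph contains a subdivision of Γ. Join each new vertex x to an old vertex y as follows: go to a nearest vertex of the subdivision, and then, if necessary, along its subdivided edge to an end y. Let T_x be T_y followed by the reverse of this route.

The old vertices of T_x are those of T_y, and every subdivided edge touched by T_x has an end on T_y. So a separator of the required kind in the triangulation gives one in Γ. We may therefore assume that Γ is a triangulation.

We work with chains modulo 2. For an edge e = xy, let C_e be the cycle T_x + e + T_y. Every cycle is the sum of the C_e over its edges. Hence some g of the C_e form a basis of the first homology group. Let X₀ be the set of ends of the corresponding edges, so |X₀| ≤ 2g.

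Add to each C_e the unique combination of the basis cycles that makes it a boundary, and call the result Z_e. For a triangle f, the three cycles C_e sum to the boundary ∂f. So the added combinations cancel, and the three cycles Z_e also sum to ∂f.

Suppose that the lemma fails. Let X be the vertex set of an edge or a triangle. Deleting the walks T_x with x ∈ X ∪ X₀ leaves a unique component K(X) that contains more than half of W.

For e = xy, the cycle Z_e bounds exactly two sets of triangles, and they are complementary. The component K({x, y}) is connected and avoids Z_e. Hence all triangles incident with it belong to one of these two sets. Let A_e be the other set.

Consider a triangle f with vertex set X and edges e₁, e₂, e₃. The sum A_{e₁} + A_{e₂} + A_{e₃} has boundary ∂f, so it is either {f} or the complement of {f}. The component K(X) is contained in each of the three components associated with the edges of f. A triangle incident with a vertex of K(X) therefore lies in none of the three sets A_{eᵢ}. It also differs from f, whose vertices were deleted. Thus

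A_{e₁} + A_{e₂} + A_{e₃} = {f}.

Sum this identity over all triangles f. Each edge occurs twice, so the left side is empty, while the right side is the set of all triangles. This is a contradiction. ∎

**4.2. Layers.**

**Lemma 4.2.** *Suppose that the quotient embeds in a surface of Euler genus g, and let Δ > 0. Each pair can be assigned O((g + 1) log n) paths of length at most Δ so that every path of length at most Δ meets a path assigned to the pairs of both its ends.*

*Proof.* Delete the arcs longer than Δ and treat each component of the remaining quotient separately. Let L₀ consist of one pair. Given L₀, …, Lᵢ, consider the paths of length at most Δ that have their first node, and no other node, in a pair of these layers. Let Lᵢ₊₁ consist of the new pairs that these paths visit.

The layers exhaust the component, and each union L₀ ∪ … ∪ Lᵢ is connected. A path that contributes to Lᵢ₊₁ starts in Lᵢ, since otherwise it would have contributed to an earlier layer.

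Let P have length at most Δ, and let Lᵢ be the first layer that it visits. Each node of P outside Lᵢ is joined to a nearest node of P in Lᵢ by a subpath. This subpath or its mirror shows that the node belongs to Lᵢ₊₁. Thus P lies in Wᵢ = Lᵢ ∪ Lᵢ₊₁.

Form Γᵢ from the quotient by deleting the layers after Lᵢ₊₁ and contracting the layers before Lᵢ to a vertex ρ. For i = 0, let ρ be a new vertex adjacent only to L₀. This graph embeds in the same surface. By the definition of the layers, each x ∈ Wᵢ is reached from ρ by a walk T_x whose vertices other than ρ are the pairs of at most two paths of length at most Δ.

Apply Lemma 4.1 in Γᵢ with W = Wᵢ, and assign the resulting paths, at most 4g + 6 of them, to every pair in W. Remove their pairs from W and recurse on the components of the subgraph induced by what remains of W. Each recursive call uses the whole graph Γᵢ and the same walks; only W changes.

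The recursion has depth O(log n), and each pair belongs to at most two sets Wᵢ. This gives the bound on the number of paths. Finally, let W be the smallest set in the recursion for Wᵢ that contains all pairs of P. Then P meets one of the paths chosen for W. ∎

**4.3. The Labels.**

*Proof of Theorem 1.1.* Let Δ range over 1, 2, 4, …, up to the first power of two that is at least nC. For each Δ put δ = εΔ/10, and apply Lemma 4.2.

Cut each resulting path greedily into maximal consecutive *pieces* of length at most δ, omitting the arc between successive pieces. Every node of the path lies in a piece. A piece together with the following arc has length greater than δ, so there are O(1/ε) pieces.

For node-regular paths, apply Theorem 3.1 to each piece. For r-paths, apply it in Ĝ to the two lifts of each piece given by Lemma 2.1(iii). Each node keeps the hubs that come from the paths assigned to its pair.

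There are O(log(nC)) scales and O((g + 1) ε⁻¹ log n) pieces per node at each scale. A piece contributes O(ε⁻¹ log n) hubs, and a hub costs O(log n) words. The product is the claimed bound.

Suppose that d = d(s, t) is finite, and take the least scale Δ ≥ d. A shortest path from s to t meets a piece used by both ends. By Lemma 2.1 and Theorems 2.3 and 3.1, the answer lies between d and d + εΔ/2.

If d ≥ 1, then Δ ≤ 2d, so the answer is at most (1 + ε)d. If d = 0, it is at most 1/2. Since d is an integer, rounding the answer down gives the result in both cases. If d = ∞, the answer is ∞ by Theorem 2.3(i).

For reachability, set all lengths to zero and use only δ = Δ = 1. Each node then has O((g + 1) log² n) hubs, each with a record of O(log n) bits.

The layers are found by shortest path computations [9], and the portals are read from D. For fixed g, the separator of Lemma 4.1 can be found by trying all sets of at most 2g + 3 walks. Hence the construction takes polynomial time. ∎

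## 5. Applications to Matchings and Undirected Paths

In this section Γ is a simple undirected graph with n vertices.

**5.1. Deleting Two Vertices.** Suppose that Γ has edge weights w and a perfect matching. Let M be a perfect matching of minimum weight, and write x′ for the partner of x in M. Put

ℓ(xy) = w(xy) − w(xx′)/2 − w(yy′)/2.

With these lengths, Γ is the graph H of Section 2.2 for a skew-symmetric graph without negative node-regular cycles. Its quotient is the minor Γ/M. For u ≠ v, the least weight of a perfect matching of Γ − u − v is

w(M) + D(u, v) − w(uu′)/2 − w(vv′)/2.

The node-regular versions of Theorems 1.1 and 1.2 give the following.

**Corollary 5.1.** *Let Γ have a perfect matching.*

(i) *If Γ has Euler genus at most g, then labels of O((g + 1) log³ n) bits decide, for any distinct u and v, whether Γ − u − v has a perfect matching.*

(ii) *If Γ has real edge weights and excludes a fixed minor, then labels of O(√n log n) words give the least weight of such a matching. For treewidth at most k, O(k log² n) words suffice.*

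**5.2. Odd and Even Paths.** Give each vertex x a pair {x, x′}. For each edge xy take the four arcs (x, y′), (y, x′), (x′, y), (y′, x), each with the length of xy. The quotient is Γ. For x ≠ y, node-regular paths from x to y′ correspond to simple x–y paths with an odd number of edges. Those from x to y correspond to simple paths with an even number of edges.

So Theorem 1.1 applies when Γ has bounded genus. Since every simple path of Γ gives a node-regular path, we can also use separators for undirected graphs and obtain more.

**Corollary 5.2.** *Let Γ exclude a fixed minor and have integer lengths in [0, C], and let 0 < ε ≤ 1. Labels of O(ε⁻² log³ n log(nC)) words determine, within a factor 1 + ε, the lengths of a shortest odd and a shortest even simple path between any two distinct vertices.*

*Proof.* We use the following theorem of Abraham and Gavoille [1]. In a weighted graph excluding a fixed minor, one can delete a bounded number of paths so that each remaining component has at most half of the vertices. The paths are deleted in stages, and each is a shortest path in the graph present at the start of its stage.

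Apply this theorem recursively. For each scale Δ, cut each separating path Q into pieces as in Section 4.3. A vertex u that is present at the stage of Q uses those pieces that are within distance Δ of u in the graph of that stage. Since Q is a shortest path, its vertices within this distance lie on a subpath of length at most 2Δ. Hence u uses O(1/ε) pieces of Q, and O(ε⁻¹ log n) pieces in all at this scale.

Let P be a simple path of length at most Δ, and consider the first stage that deletes one of its vertices. All of P is present at the start of this stage. So P meets a piece used by both its ends. The rest of the proof is as in Section 4.3. ∎

**5.3. Negative Edges.** Suppose that Γ has real lengths and no negative cycle, though it may have negative edges. Give each vertex and each edge a pair of nodes. For an edge e = xy, take the arcs (x, e), (x′, e), (e, y), (e, y′) and their mates, each with half the length of e.

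Node-regular cycles project to cycles of Γ, and node-regular paths between vertex nodes project to simple paths. Lengths are preserved, and every simple path arises in this way. The quotient is a subdivision of Γ, so Theorem 1.2 applies.

**Corollary 5.3.** *Let Γ have no negative cycle. The lengths of shortest simple paths are determined exactly by labels of O(√n log n) words if Γ excludes a fixed minor, and of O(k log² n) words if it has treewidth at most k.*

## 6. Concluding Remarks

Two gaps remain between our bounds and those for ordinary planar digraphs. One is the extra factor ε⁻¹ log² n in the size of the approximate labels. The other is the construction time. Thorup builds his labels in nearly linear time, whereas we start from the whole matrix D. The estimate Eₐ tests two sums of distances for equality, so approximate distances cannot simply be substituted in the records.

Ordinary distance matrices of digraphs are characterized by the zero diagonal and the triangle inequality. Lemma 2.2 gives a necessary condition for the matrices D. We do not know a characterization of them.
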